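# Limits of Fast Exhaustive Subgroup Discovery with Numerical Target Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract** Exhaustive subgroup discovery with a numerical target can share work between candidates, as FP-trees do, or scan the instances of each candidate. Lemmerich, Atzmueller and Puppe use scanning for their ordering-based bounds, for median-based measures and for the Kolmogorov-Smirnov measure. We ask when it can be avoided. Let there be $m$ selectors and $n$ instances. For mean-based measures with size exponent $0<a<1$ and for $2^{m^{3/4}}\le n\le 2^m$, we prove unconditionally that monotone circuits on the above-average target values need $2^m n^{1-o(1)}$ gates in the worst case to make all pruning decisions. This holds even if the selector values and the sorted order are known in advance, and it matches scanning. For $a\in\{0,1\}$, $O(m2^m+n)$ gates suffice. For arbitrary algorithms and fixed search depth $d\ge2$, the $(d+1)$-Orthogonal Vectors hypothesis excludes time $O(m^dn^{1-\varepsilon})$, both for these pruning decisions and for finding the best Kolmogorov-Smirnov subgroup. Medians behave differently. If $n=2^{\delta m}$ with $\delta\le1$, the exact medians of all $2^m$ subgroups can be computed in time $2^mn^{\delta/2}\,\mathrm{poly}(m)$.

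**Keywords** subgroup discovery · numerical data · optimistic estimates · lower bounds · monotone circuits

## 1 Introduction

Subgroup discovery searches for conjunctions of selectors whose instances have an unusual target distribution. For numerical targets, Lemmerich et al. (2016) give two exhaustive algorithms. *SD-Map\** aggregates a few statistics in an FP-tree and thereby shares work between candidates. *NumBSD* scans each candidate in the order of the target values, which takes up to $n$ steps for $n$ instances. In return, it obtains *ordering-based bounds*, the tightest optimistic estimates that depend only on the target values of the subgroup.

Their Table 2 records which measures fit which approach. Ordering-based bounds, median-based measures and the Kolmogorov-Smirnov measure do not fit into an FP-tree. This is a statement about one data structure, and it leaves open whether another could combine shared work with tight bounds. The question has practical weight: on the *spambase* data, *NumBSD* with the mean test was slower with pruning than without it.

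In this paper, we show that the three cases do not have the same answer.

- **Ordering-based bounds need a scan in the worst case.** For mean-based measures with $0<a<1$ and three related families, pruning costs $n^{1-o(1)}$ per candidate. We prove this unconditionally for monotone circuits when $2^{m^{3/4}}\le n\le2^m$ (Theorem 3). For arbitrary algorithms at fixed depth $d\ge2$, it follows from the Orthogonal Vectors hypothesis (Theorem 4). Tight pruning can thus cost almost $n$ times as much as the whole unpruned search.
- **So does the Kolmogorov-Smirnov measure**, at fixed depth $d\ge2$ and under the same hypothesis, even if only the best subgroup is wanted (Theorem 5). This holds although the measure is estimable by ordering (Theorem 2), a property that their table lists as undetermined.
- **Medians do not.** Without a depth limit and for $n=2^{\delta m}\le 2^m$, they cost $n^{\delta/2}\,\mathrm{poly}(m)$ per candidate (Theorem 1). The exponent tends to zero as candidates outnumber instances.

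All results concern exact computation in the worst case. We report no experiments.

Section 2 reviews related work, and Sections 3 and 4 fix the tasks and measures. Section 5 contains the results, and Section 6 concludes. The combinatorial lemma behind Theorem 3 is proved in the appendix.

## 2 Related Work

Tight optimistic estimates go back to Morishita and Sese (2000) and Grosskreutz et al. (2008). Boley et al. (2017) extend the ordering approach to dispersion-corrected objectives, with linear time for one subgroup in an important special case. Lemmerich et al. (2012) study which statistics can be aggregated in FP-trees. Bach (2024) proves NP-completeness for constrained variants of subgroup discovery. We know of no earlier lower bound on the cost per candidate that allows work to be shared between candidates.

Gray et al. (1997) call the median *holistic* because it has no constant-size partial aggregate, and Li et al. (2004) maintain medians in data cubes. Our median algorithm decomposes the relation between patterns and instances into rectangles. Related decompositions are used for subset queries (Charikar et al. 2002) and for the disjointness matrix (Nederlof and Węgrzycki 2021; Alman and Li 2025). Ours is designed for $n$ far below $2^m$, and we claim no advantage when $n$ is close to $2^m$.

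Monotone real circuits were studied by Pudlák (1997) and Haken and Cook (1999). Our appendix follows the bottleneck counting of the latter, in the form developed by Berg and Ulfberg (1999), Jukna (1999) and Sokolov (2024). The hard function is a relative of the clique function (Alon and Boppana 1987) and of Wegener's (1982) generalized matrix product. Our additions are a choice of parameters that makes the count nearly tight for real gates, and an embedding of the function into pruning decisions.

Reductions from Orthogonal Vectors are a standard tool (Williams 2005). The Exponential Time Hypothesis, and with it its strong form, has recently been refuted (see MIT Hardness Group et al. 2026), and we use neither. We use the $k$-Orthogonal Vectors hypothesis with unrestricted dimension, as stated in arXiv:2612.20017, and know of no refutation. Choudhury et al. (2026) study unconditional bounds for Orthogonal Vectors in concrete models.

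## 3 Background

A dataset has $n$ instances, a set $\Sigma$ of $m$ selectors, and a target value $T(c)$ for each instance $c$. A pattern $P\subseteq\Sigma$ *covers* the set $sg(P)$ of instances that satisfy all its selectors. The *centered value* of $c$ is $T(c)-\mu_\emptyset$, where $\mu_\emptyset$ is the population mean. A *filler* is an instance that satisfies no selector.

An interestingness measure $q$ scores sets of instances. The empty set and the whole population score $0$. The tight optimistic estimate is

$$oe(P)=\max_{r\subseteq sg(P)}q(r).$$

The measure is *two-pass estimable by ordering* if a maximizer can always be found among the sets of the $j$ highest or the $j$ lowest instances of $sg(P)$.

Given a threshold $\theta>0$, the pattern $P$ *survives* if $oe(P)>\theta$. The *pruning task* is to decide this for every non-empty candidate. The *search task* is to find a candidate of maximum score. The candidates are either all $2^m$ patterns or the $O(m^d)$ patterns with at most $d$ selectors.

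We write $O^*$ to hide polynomials in $m$. Upper bounds count arithmetic operations at unit cost. The following facts are known.

**Lemma 1** *Give each instance a weight.*

*(a) The sums, or the maxima, of the weights over all $2^m$ subgroups can be computed with $O(m2^m+n)$ additions, or maximum operations, respectively.*

*(b) For fixed $d\ge2$ and $n\le m^{0.17}$, the sums for all patterns with at most $d$ selectors can be computed with $m^{d+o(1)}$ operations.*

*Proof* For (a), place each weight at the set of selectors that its instance satisfies, and aggregate over supersets one selector at a time (Yates 1937). For (b), fix at most $d-2$ selectors. The sums for all extensions by two selectors form a product of an $m\times n$ and an $n\times m$ matrix, which takes $m^{2+o(1)}$ operations (Coppersmith 1982). □

## 4 Interestingness Measures for Numerical Target Concepts

Let $r$ be a set of $j$ instances with $0<j<n$, and let $S$ be the sum of their centered values. We consider three groups of measures from Lemmerich et al. (2016).

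1. *Mean-based measures.* For fixed rational $a\in[0,1]$, these are $q^a_{mean}=S/j^{1-a}$ and $q^a_{sym}=|S|/j^{1-a}$, together with the variance reduction $q_{vr}=S^2/(j(n-j))$ and the interclass variance $q_{iv}=n\,q_{vr}$. By Lemma 1, their scores are cheap. So is pruning for $q^1_{mean}$, whose estimate is the sum of the positive centered values, and for $q^0_{mean}$, where it suffices to detect a centered value above $\theta$.

2. *Median-based measures.* These are $q^a_{med}=j^a(med_r-med_\emptyset)$.

3. *The Kolmogorov-Smirnov measure* (Jorge et al. 2006). This is $q_{ks}=\sqrt{j(n-j)/n}\;\Delta$, where $\Delta$ is the largest difference between the empirical distribution functions of $r$ and its complement. Call a non-empty proper set of the form $\{T\le v\}$ or $\{T>v\}$ a *side*. If the target is not constant, then

$$q_{ks}(r)=\max_{H\text{ side}}\frac{n|r\cap H|-j|H|}{\sqrt{nj(n-j)}}.\tag{1}$$

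We call $q^a_{mean}$ and $q^a_{sym}$ with $0<a<1$, as well as $q_{vr}$ and $q_{iv}$, the *curved* measures. For them we fix $\theta=1$, except that $\theta=n$ for $q_{iv}$. A set with $S>0$ then scores above $\theta$ exactly if $S>b(j)$, where

$$b(x)=x^{1-a}\qquad\text{or}\qquad b(x)=\sqrt{x(n-x)}.$$

Put $G=a(1-a)/n^2$ in the first case and $G=1/(4n^2)$ in the second. Differentiation gives

$$b'(x)\ge G\quad\text{and}\quad -b''(x)\ge G\qquad\text{for }0<x\le n/3.\tag{2}$$

## 5 Limits of Efficient Exhaustive Approaches

We begin with a data structure for medians and a tight estimate for $q_{ks}$. We then turn to the lower bounds.

### 5.1 Data Representations

If an instance satisfies all selectors in a set $R$, then it is covered by $P$ exactly if it is covered by $P\setminus R$. We assign such a set to each instance and call it the *anchor* of the instance. Instances with a common anchor can be kept in sorted lists that serve many patterns.

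**Theorem 1** *Let $n=2^{\delta m}$ with $0<\delta\le1$. The exact medians of all non-empty subgroups, and hence all scores $q^a_{med}$, can be computed deterministically in time and space $O^*(2^mn^{\delta/2})$.*

*Proof* Put $F=n^{\delta/2}$, $x=\delta(1-\delta/2)$ and $\ell=\lfloor xm\rfloor\le m/2$. An instance that fails at least $\ell$ selectors receives the empty anchor. An instance that fails $e<\ell$ selectors will receive an anchor of size $\ell-e$.

We first show that few anchors suffice. Fix $e<\ell$ and an instance that fails $e$ selectors. A uniformly random set of $\ell-e$ selectors is a possible anchor with a probability whose reciprocal is

$$\prod_{i=0}^{\ell-e-1}\Big(1+\frac{e}{m-e-i}\Big)\le\exp\frac{\ell^2}{4(m-\ell)}\le\exp\frac{mx^2}{4(1-x)}\le\exp\frac{m\delta^2}{4}\le F.$$

The third inequality uses $1-x\ge(1-\delta/2)^2$. By averaging, some set of size $\ell-e$ is a possible anchor for a $1/F$ share of the unassigned instances that fail $e$ selectors. Lemma 1(a) finds the best such set in time $O^*(2^m)$. After at most $F\ln n+1$ greedy rounds, all these instances are assigned. Over all $e$, we obtain $O^*(F)$ anchors in time $O^*(2^mF)$.

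Next, number the instances by increasing target value. For each anchor $R$ and each pattern $Q$ disjoint from $R$, store the sorted list $L(R,Q)$ of the instances with anchor $R$ that $Q$ covers. An instance that fails $e$ selectors occurs in $2^{m-e-|R|}\le2^{m-\ell}$ lists. The total length is therefore at most $n2^{m-\ell}\le2^{m+1}F$. Inserting the instances in order builds all lists in time $O^*(2^mF)$.

Finally, $sg(P)$ is the disjoint union of the lists $L(R,P\setminus R)$ over all anchors $R$. One binary search per list counts the members of $sg(P)$ up to a given number. An outer binary search over that number finds any order statistic of $sg(P)$ in time $O^*(F)$. □

In particular, for $n\le2^{\sqrt m}$ all medians are obtained in time $O^*(2^m)$, as for means.

*Example 1* In the toy dataset of Lemmerich et al. (2016, Table 1), anchor $c_1,c_2,c_4,c_8$ at $\{sel_A\}$, anchor $c_3,c_7$ at $\{sel_B\}$, and give the other instances the empty anchor. The subgroup of $sel_B$ is the union of $L(\{sel_A\},\{sel_B\})=(c_4)$ and $L(\{sel_B\},\emptyset)=(c_7,c_3)$. The first list also serves $sel_A\wedge sel_B$, and the second also serves the empty pattern.

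### 5.2 Optimistic Estimates

#### 5.2.1 The Kolmogorov-Smirnov Measure

**Theorem 2** *The measure $q_{ks}$ is two-pass estimable by ordering. For a non-constant target and $c_H=|sg(P)\cap H|$,*

$$oe(P)=\max_{H\text{ side}}\,(n-|H|)\sqrt{\frac{c_H}{n(n-c_H)}}.$$

*Proof* Fix a side $H$ of size $t$ and a set $r\subseteq sg(P)$ of size $j<n$. Let $u=|r\cap H|$. If $u=0$, the term of $H$ in (1) is not positive. Otherwise,

$$nu-jt\le\frac{u(n-t)(n-j)}{n-u}.$$

Indeed, both sides agree at $j=u$, and the left side decreases at least as fast in $j$ because $u\le t$. Since $(n-j)/j\le(n-u)/u$, the term of $H$ is at most $(n-t)\sqrt{u/(n(n-u))}$. This expression increases with $u\le c_H$. The value for $c_H$ is attained by $r=sg(P)\cap H$, which consists of the highest or the lowest instances of the subgroup. □

*Example 2* For $sel_A$ in the toy dataset, the best side contains the values 100 and 75 and gives $\sqrt{3/2}$. The closed-form estimate of Lemmerich et al. (2016, Example 8) is $\sqrt2$.

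#### 5.2.2 Layered Datasets

The lower bounds for pruning use subgroups that almost reach the threshold at many different sizes. Each of these sizes then poses its own test.

Fix a curved measure and integers $K\ge2$ and $W\ge1$ with $KW\le n/3$. Define

$$\lambda_y=\frac{b(yW)-b((y-1)W)}{W},\qquad y=1,\dots,K.$$

A dataset is *layered* if it consists of $K$ layers of instances together with fillers, and the following conditions hold.

- An instance $c$ in layer $y$ has target value $\lambda_y+\xi_c$, where $\sum_c|\xi_c|\le G/3$.
- The fillers share the negative value that makes $\mu_\emptyset=0$.

A non-empty pattern is *regular* if it covers exactly $W$ instances of every layer.

**Lemma 2** *Let $P$ be regular, and let $\Xi_y$ be the sum of $\xi_c$ over the instances that $P$ covers in layers $1,\dots,y$. Then $P$ survives if and only if $\Xi_y>0$ for some $y$. Moreover, every pattern that covers $sg(P)$ and a further instance of layer 1 survives.*

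*Proof* By (2), $\lambda_y-\lambda_{y+1}\ge G$ and $\lambda_K\ge G$. Hence all values in the layers are positive, and earlier layers have larger values. Let $S_j$ be the sum of the $j$ largest values in $sg(P)$. Then $P$ survives exactly if $S_j>b(j)$ for some $j$.

For $j=yW$ we have $S_j=b(j)+\Xi_y$. For $j$ strictly between two consecutive multiples of $W$, the sum $S_j$ is within $G/3$ of the chord of $b$ between these multiples. By (2), $b(j)$ exceeds that chord by at least $G/2$, so $S_j<b(j)$. This proves the first claim.

For the second, exchange a member of $sg(P)$ in layer $K$ for the further instance. The resulting set has size $KW$ and sum at least $b(KW)+G-G/3$. □

#### 5.2.3 An Unconditional Bound for Monotone Computation

The *layout* of a dataset consists of its selector values, the set of instances above the mean, and their order by target value.

**Definition 1** A *monotone circuit* for a layout has as inputs the centered values of the instances above the mean. Each gate applies an arbitrary function $\mathbb R^2\to\mathbb R$ that is non-decreasing in both arguments. The circuit *solves the pruning task* if, on every dataset with this layout, it outputs for each non-empty pattern 1 if the pattern survives and 0 otherwise.

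The circuit may depend on the layout in any way, so sorting and all preprocessing of the selectors are free. Its gates include sums, maxima, positive scalings and threshold tests. For $q^a_{mean}$, the model therefore contains the estimate computations of both algorithms of Lemmerich et al. (2016). It also contains FP-trees with any number of further fields that are computed by such gates.

In this model, scanning solves the pruning task for $q^a_{mean}$ with $O(2^mn)$ gates. For $a\in\{0,1\}$, Lemma 1(a) solves it with $O(m2^m+n)$ gates. The model does not allow subtracting target values, branching on them, or reading the values below the mean.

**Theorem 3** *Fix a curved measure. For all large $m$ and all $n$ with $2^{m^{3/4}}\le n\le2^m$, there is a layout for which every monotone circuit that solves the pruning task has at least*

$$2^m\,n\cdot2^{-O(m^{2/3}\log m)}=2^m\,n^{1-o(1)}$$

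*gates.*

*Proof* Put

$$t=\lfloor(m/2)^{1/3}\rfloor,\qquad g=t^2,\qquad h=t,\qquad A=\binom{2t}{t},\qquad B=\binom gh.$$

Form $g$ groups of $2t$ selectors. The remaining $O(t^2)$ selectors are satisfied by no instance. Identify the $t$-element subsets of each group with $[A]=\{1,\dots,A\}$. Each $z\in[A]^g$ then defines a pattern $P_z$ that takes the subset $z_i$ from group $i$.

*Types.* A *type* is a pair $(I,\zeta)$ with $I\subseteq[g]$, $|I|=h$ and $\zeta\in[A]^I$. In each group $i\in I$, an instance of this type satisfies exactly the selectors in $\zeta_i$. In the other groups it satisfies all selectors. Thus $P_z$ covers it exactly if $z|_I=\zeta$, and each $P_z$ covers $B$ types. There are $V=BA^h=2^{O(t^2)}$ types. Number them $\iota=1,\dots,V$.

*Target values.* Take $K=\lfloor n/(6V)\rfloor$ layers, each with two instances of every type, and add fillers to reach $n$ instances. For large $m$ we have $K\ge2$. Each $P_z$ is regular with $W=2B$, and $KW\le n/3$. Put

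$$\sigma=\frac{G}{3n(V+1)},\qquad \eta_y=\frac\sigma2\,(4B)^{y-K}.$$

Introduce a Boolean variable $x_{y,I,\zeta}$ for each layer and type. In layer $y$, the two instances of the type $(I,\zeta)$ with number $\iota$ receive the perturbations

$$-\iota\sigma\qquad\text{and}\qquad \iota\sigma+\eta_y\Big(x_{y,I,\zeta}-1+\frac1{2B}\Big).$$

The dataset is layered for every $x$. The term that depends on $x$ has absolute value below $\sigma/2$, so all these datasets have the same layout. Each input of the circuit is a non-decreasing function of at most one variable.

*Pruning decisions.* Call layer $y$ *complete* for $z$ if $x_{y,I,z|_I}=1$ for all $I$. The terms $\pm\iota\sigma$ cancel within each layer. Hence, for $P_z$, a complete layer contributes $\eta_y/2$ to the sums $\Xi$, and any other layer contributes a value in $[-B\eta_y,-\eta_y/2]$.

If no layer is complete, then all $\Xi_y$ are negative. If layer $y$ is complete, then

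$$\Xi_y\ge\frac{\eta_y}2-B\sum_{y'<y}\eta_{y'}\ge\eta_y\Big(\frac12-\frac{B}{4B-1}\Big)>0.$$

By Lemma 2, $P_z$ survives exactly if some layer is complete for $z$. Taking the maximum of the outputs for all $P_z$ adds at most $2^m$ gates and computes

$$f(x)=\bigvee_{y\in[K]}\ \bigvee_{z\in[A]^g}\ \bigwedge_{|I|=h}x_{y,I,z|_I}.\tag{3}$$

*Size.* Apply Lemma 3 of the appendix with $s=\lceil\log_2(KA^g)\rceil+2=O(m)$ and $r=g-\lceil t\ln(4s)\rceil$. For large $m$ we have $h\le r<g$ and $(r/g)^h\le1/(4s)$, as the lemma requires. Since $A\ge4^t/(2t+1)$, computing $f$ takes at least

$$K\Big(\frac A{2s}\Big)^{r+1}\ge K\,2^{2t^3-O(t^2\log t)}\ge2^mn\cdot2^{-O(m^{2/3}\log m)}$$

gates. As $n\ge2^{m^{3/4}}$, the $2^m$ added gates are negligible, and the last factor is $n^{-o(1)}$. □

The candidates $P_z$ cannot be skipped by pruning their generalizations. Every proper generalization covers further instances of layer 1, so it survives by Lemma 2.

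For $q^a_{mean}$, the threshold can also be made the optimal score. Set the fillers to 0. Add an instance of value $\theta$ that satisfies only a new selector, and an instance that satisfies all old selectors and restores the mean 0. The new selector scores $\theta$, and every non-empty pattern of old selectors scores below 0. The pruning decisions for the old patterns are unchanged.

### 5.3 Lower Bounds for Arbitrary Algorithms

The datasets of Theorem 3 differ by exponentially small amounts. We now allow arbitrary algorithms and use target values of $O(\log n)$ bits, at the price of a hypothesis.

In the *$k$-Orthogonal Vectors problem* ($k$-OV), we are given sets $U_1,\dots,U_k$ of $N$ vectors in $\{0,1\}^D$. The question is whether some $u_1\in U_1,\dots,u_k\in U_k$ satisfy

$$\langle u_1,\dots,u_k\rangle:=\sum_{p=1}^D\prod_{i=1}^ku_i[p]=0.$$

The *$k$-OV hypothesis* states that no algorithm solves this problem in time $N^{k-\varepsilon}\mathrm{poly}(D)$ for any $\varepsilon>0$.

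**Theorem 4** *Fix $d\ge2$, $\delta,\varepsilon\in(0,1)$ and a curved measure. Under the $(d+1)$-OV hypothesis, no algorithm solves the pruning task at depth $d$ in time $O(m^dn^{1-\varepsilon})$ on all datasets with $n\le m^\delta$.*

*Proof* Take an input of $(d+1)$-OV. If $D>N^{\delta/4}$, brute force takes time $O(N^{d+1-\delta/4}D^2)$, so assume $D\le N^{\delta/4}$. Split $U_{d+1}$ into $O(N^{1-\delta/2})$ parts of $J=\lceil N^{\delta/2}\rceil$ vectors, repeating vectors if necessary. We build one dataset for each part $v_1,\dots,v_J$.

There is one selector for each vector of $U_1,\dots,U_d$, so $m=dN$. A *transversal* is a pattern $\{u_1,\dots,u_d\}$ with $u_i\in U_i$. A *type* is now a pair $(p,\beta)\in[D]\times\{0,1\}^d$. An instance of this type satisfies the selector $u\in U_i$ exactly if $u[p]=\beta_i$. A transversal therefore covers exactly one type for each $p$.

Call $(p,\beta)$ *marked for $y$* if $\beta=(1,\dots,1)$ and $v_y[p]=1$. A transversal covers exactly $\langle u_1,\dots,u_d,v_y\rangle$ types that are marked for $y$.

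Take $2J$ layers with one instance of each type, and add fillers to reach $n=6J\,2^dD$. Every transversal is regular with $W=D$. Let $\eta$ be a power of two with $G/(12n)<\eta\le G/(6n)$. In layer $2y-1$, perturb an instance by $\eta/(2D)-\eta$ if its type is marked for $y$, and by $\eta/(2D)$ otherwise. In layer $2y$, use the negatives of these perturbations.

Finally, round each $\lambda_y$ down to a multiple of $\eta/(4n)$, and count the rounding error as part of the perturbation. The dataset is layered, and its values are rationals of $O(\log n)$ bits. For a transversal, $\Xi_{2y}\le0$ and

$$\eta\big(\tfrac14-\langle u_1,\dots,u_d,v_y\rangle\big)\le\Xi_{2y-1}\le\eta\big(\tfrac12-\langle u_1,\dots,u_d,v_y\rangle\big).$$

By Lemma 2, some transversal survives exactly if the part contains a vector of a solution.

For large $N$ we have $n=O(DN^{\delta/2})\le m^\delta$. An algorithm as in the statement would handle all parts in time

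$$O\big(N^{1-\delta/2}\,N^d\,(DN^{\delta/2})^{1-\varepsilon}\big)=O\big(N^{d+1-\delta\varepsilon/2}D\big).$$

Building the datasets takes $N^{2+o(1)}\mathrm{poly}(D)$ time, and reading the answers takes $O(N^{d+1-\delta/2})$. This contradicts the hypothesis. □

For $\delta\le0.17$, Lemma 1(b) scores all candidates of these datasets in time $m^{d+o(1)}$. For the Kolmogorov-Smirnov measure, the search itself is hard.

**Theorem 5** *Fix $d\ge2$ and $\delta,\varepsilon\in(0,1)$. Under the $(d+1)$-OV hypothesis, no algorithm solves the search task for $q_{ks}$ at depth $d$ in time $O(m^dn^{1-\varepsilon})$ on all datasets with $n\le m^\delta$.*

*Proof* Use the parts, selectors, types and marks of the previous proof. Put $L=2^dD$, $Z=4LJ$ and $M=2dZ$. Call an instance *universal* if it satisfies all selectors, and let $|v_y|$ be the number of ones in $v_y$. The dataset for one part is as follows.

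| Target value | Instances |
|---|---|
| $0$ | $M$ universal instances |
| $2y-1$, for $y\in[J]$ | one instance of each type not marked for $y$, $\lvert v_y\rvert$ fillers, and $2L-D$ universal instances |
| $2y$, for $y\in[J]$ | one instance of each type marked for $y$, and $L+D-\lvert v_y\rvert$ fillers |
| $2J+1$ | for each $i\le d$, $2Z$ instances that fail exactly the selectors in $U_i$ |

The values $2y-1$ and $2y$ together are taken by $4L$ instances, so $n=2M+Z$.

A transversal covers $2L$ of these $4L$ instances, all instances of value 0, and none of value $2J+1$. Its size is thus $n/2$. Let $\omega(v)$ be the number of covered minus the number of uncovered instances with target value at most $v$. By (1), the score of the transversal is $\max_v|\omega(v)|/\sqrt n$. Counting gives $\omega(0)=\omega(2y)=M$ and

$$\omega(2y-1)=M+L+D-2\langle u_1,\dots,u_d,v_y\rangle>M.$$

Every transversal therefore scores above $M/\sqrt n$. It scores $(M+L+D)/\sqrt n$ if it forms a solution with some $v_y$, and less otherwise.

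Any other pattern with at most $d$ selectors misses some $U_i$. It covers all $M$ instances of value 0 and at least $2Z$ instances of value $2J+1$. On $[0,2J+1)$, its distribution function lies between $2Z/n$ and $1-2Z/n$. Hence $\Delta\le1-2Z/n$, and its score is at most

$$\frac{\sqrt n}2\Big(1-\frac{2Z}n\Big)=\frac{M-Z/2}{\sqrt n}.$$

The score of a best pattern thus reveals whether the part contains a vector of a solution. Since $n=O(DN^{\delta/2})$, the time analysis of Theorem 4 applies. □

The best subgroups in this construction are not statistically marginal. They cover half of the data and have $\Delta>4d/(4d+1)$.

### 5.4 Summary: Interestingness Measures and their Cost per Candidate

Table 1 collects the results. Scanning costs $O(n)$ per candidate, so each lower bound is tight in its setting up to a factor $n^{o(1)}$.

**Table 1** Worst-case cost per candidate.

| Task | No depth limit, $n=2^{\delta m}$, fixed $0<\delta\le1$ | Fixed depth $d\ge2$, $n\le m^{0.17}$ |
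|---|---|---|
| Mean-based scores | $O^*(1)$, known | $m^{o(1)}$, known |
| Pruning for $q^0_{mean}$ and $q^1_{mean}$ | $O^*(1)$, known | $m^{o(1)}$, known |
| Median-based scores | $O^*(n^{\delta/2})$ | not treated |
| Pruning for curved measures | $n^{1-o(1)}$ gates in monotone circuits | no $O(n^{1-\varepsilon})$ under $(d+1)$-OV |
| Search for $q_{ks}$ | not treated | no $O(n^{1-\varepsilon})$ under $(d+1)$-OV |

## 6 Conclusions

We examined three computations that FP-trees do not support. For ordering-based bounds of curved measures, no monotone circuit improves polynomially on scanning in the worst case. Under the Orthogonal Vectors hypothesis, no algorithm does so at fixed depth, and the same holds for the Kolmogorov-Smirnov search. For medians without a depth limit, shared sorted lists remove almost all of the dependence on $n$ when candidates greatly outnumber instances.

Three questions remain open. We do not know whether all medians can be computed in time $O^*(2^m+n)$, or what they cost at fixed depth. We also do not know whether Theorem 3 holds for target values of $O(\log n)$ bits. Finally, our lower bounds concern exact decisions close to the threshold, and they do not limit the use of slightly looser estimates in practice.

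## Appendix

**Lemma 3** *Let $f$ be the function (3), and let $s=\lceil\log_2(KA^g)\rceil+2$. Suppose that $1\le h\le r<g$ and $(r/g)^h\le1/(4s)$. Consider a circuit for $f$ whose gates are non-decreasing functions of two real arguments, and whose input nodes are non-decreasing functions of at most one variable each. Then the circuit has at least $K(A/(2s))^{r+1}$ gates.*

*Proof* Put $B=\binom gh$, $B_r=\binom rh$ and $\pi=s/B$. Since $B_r\le(r/g)^hB$, we have $\pi B_r\le1/4$.

*Test inputs.* For each pair $(y,z)$, let $u$ be the input whose ones are exactly the $B$ variables $x_{y,I,z|_I}$. Let $X$ be the set of these $KA^g$ inputs, all of which have $f(u)=1$. For $C\subseteq[g]$, let $V(u,C)$ be the set of ones of $u$ with $I\subseteq C$.

Let $Y=f^{-1}(0)$. We measure sets of inputs by the distribution in which each variable is zero independently with probability $\pi$. Then

$$\Pr[Y]\ge1-KA^g(1-\pi)^B\ge1-2^{s-2}e^{-s}\ge3/4.$$

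We will delete elements from $X$ and $Y$, and the following notions always refer to the current sets. At a node $\varphi$, the *row* of $u\in X$ is $\{w\in Y:\varphi(w)<\varphi(u)\}$. The *column* of $w\in Y$ is $\{u\in X:\varphi(u)>\varphi(w)\}$.

- An input $u$ is *narrow* at $\varphi$ if there is a set $C$ with $|C|\le r$ such that every $w$ in its row has a zero in $V(u,C)$.
- An input $w$ is *narrow* at $\varphi$ if there is a set of at most $s$ zeros of $w$ that contains a one of every $u$ in its column.

Deletions preserve narrowness. At an input node everything is narrow, because $\varphi(u)>\varphi(w)$ forces the variable of that node to be one in $u$ and zero in $w$.

Process the gates in topological order. At each gate, simultaneously delete all elements that are not narrow there.

Consider a gate $\varphi$ just before its deletions. If $\varphi(u)>\varphi(w)$, the same inequality holds at one of its two predecessors, where all remaining elements are narrow. Taking unions over the two predecessors gives the following sets.

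- Each $u\in X$ has a set $N(u)$ of at most $2B_r$ of its ones that contains a zero of every $w$ in its row.
- Each $w\in Y$ has a set $N(w)$ of at most $2s$ of its zeros that contains a one of every $u$ in its column.

*Deletions from $X$.* Build a tree whose nodes are labeled by sets of variables, with the empty label at the root. Keep only labels that are contained in the ones of some $u\in X$. Let $C$ be the union of the index sets $I$ in a label. A non-empty label determines $y$ and $z|_C$. Hence $V(u,C)$ is the same set for all $u$ that contain the label, and it is empty at the root.

At a node with $|C|\le r$, consider the $w\in Y$ that have no zero in $V(u,C)$. If there are any, choose one, $w^*$, that minimizes $\varphi$. Form the children by adding one variable of $N(w^*)$ to the label. This variable is zero in $w^*$, so it lies outside $V(u,C)$, and $C$ grows strictly.

Suppose that $u$ is not narrow and contains the label of a node with $|C|\le r$. Some $w$ in its row has no zero in $V(u,C)$, so $\varphi(w^*)\le\varphi(w)<\varphi(u)$. Thus $u$ is in the column of $w^*$ and contains the label of a child. It follows that $u$ contains the label of a leaf with $|C|>r$.

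There are at most $(2s)^{r+1}$ such leaves, and each label is contained in at most $A^{g-r-1}$ inputs of $X$. The gate therefore deletes at most $(2s)^{r+1}A^{g-r-1}$ elements of $X$.

*Deletions from $Y$.* Build a second tree, again with the empty label at the root. At a node whose label $E$ has at most $s$ variables, consider the $u\in X$ that have no one in $E$. If there are any, choose one, $u^*$, that maximizes $\varphi$. Form the children by adding one variable of $N(u^*)$, which lies outside $E$.

Suppose that $w$ is not narrow and is zero on such a label $E$. Some $u$ in its column has no one in $E$, so $\varphi(u^*)\ge\varphi(u)>\varphi(w)$. Thus $w$ is in the row of $u^*$ and is zero on the label of a child. It follows that $w$ is zero on one of at most $(2B_r)^{s+1}$ sets of size $s+1$. The gate therefore deletes from $Y$ a set of probability at most $(2B_r\pi)^{s+1}\le2^{-s-1}$.

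*Conclusion.* If $X$ is empty after the last gate, then the number of gates is at least

$$\frac{KA^g}{(2s)^{r+1}A^{g-r-1}}=K\Big(\frac A{2s}\Big)^{r+1}.$$

Otherwise, some remaining $u$ is narrow at the output, where its row is the whole remaining set $Y$. That set then has probability at most $\pi B_r\le1/4$. A probability of at least $1/2$ has thus been deleted, which requires at least $2^s\ge KA^g\ge K(A/(2s))^{r+1}$ gates. □
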